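# Plateaus Are Hard Clusterings in the Nonlinear Information Bottleneck

Claude

*Autonomous unpublished manuscript*

**Abstract.** The information bottleneck (IB) seeks a compressed representation $T$ of a random variable $X$ that still predicts $Y$. The nonlinear IB makes this search practical by replacing $I(X;T)$ with a pairwise upper bound, and a convex function of that bound is used to sweep the IB curve. In experiments, however, the performance moves through plateaus while the representation breaks into clusters. Rodríguez Gálvez, Thobaben and Skoglund left open the exact relationship between the two phenomena. We settle this question for all finite sources. We prove that (i) for Gaussian encoders, an optimal performance level is a plateau if and only if the encoders attaining it are hard clusterings, and every nontrivial plateau ends in a jump; (ii) any encoder, Gaussian or not, whose pairwise bound is tight up to $g$ nats is within $O(g)$ of a hard clustering, with constants independent of the dimension and the sample size; and (iii) in deterministic scenarios the nonlinear IB meets the increasing part of the IB curve only at the entropies of partitions of the labels. For ten equiprobable classes and the squared Lagrangian, any requested compression of at least one nat is rounded exactly to the nearest such entropy.

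## 1 Introduction

Consider dependent random variables $X$ and $Y$ on finite alphabets, such as the inputs and labels of a training set, with $p(x)>0$ for all $x$. An *encoder* assigns to each $x$ a probability measure $P_x$ on an arbitrary measurable space. It produces a representation $T\sim P_X$ with $Y\leftrightarrow X\leftrightarrow T$. Logarithms are natural, and $D$ is the Kullback–Leibler divergence.

**Definition 1 (IB curve; Tishby et al., 1999).** *The IB curve is the graph of*
$$F(r)=\max\{I(T;Y): I(X;T)\le r\}.$$

The function $F$ is concave and non-decreasing, and it equals $I(X;Y)$ for $r\ge H(X)$ (Gilad-Bachrach et al., 2003). In a *deterministic scenario*, where $Y$ is a function of $X$, it is $\min\{r,H(Y)\}$. Every training set with distinct inputs is of this kind.

Kolchinsky et al. (2019b) noticed that a linear Lagrangian cannot explore such a curve, and proposed squaring the compression term. Rodríguez Gálvez et al. (2019) extended this to $I(T;Y)-\beta u(I(X;T))$, with $u$ increasing and strictly convex. In deterministic scenarios, their multiplier $\beta=1/u'(r)$ selects any compression $r\in(0,H(Y))$. Both works test the theory with the nonlinear IB (Kolchinsky et al., 2019a), which relies on the following bound.

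**Definition 2 (Pairwise bound and nonlinear IB Lagrangian).** *The pairwise upper bound on $I(X;T)$ of Kolchinsky and Tracey (2017) is*
$$\hat I=-\sum_x p(x)\log Z_x,\qquad Z_x=\sum_{x'}p(x')e^{-D(P_x\|P_{x'})}.$$
*Let $u$ be continuously differentiable, increasing and strictly convex on $[0,\infty)$, and let $\beta>0$. The nonlinear IB Lagrangian is*
$$\mathcal L_\beta=I(T;Y)-\beta u(\hat I).$$

The experiments of Rodríguez Gálvez et al. (2019, Section 5) depart from their theory. The performance takes quantized values, changes discontinuously with $\beta$, and follows the number of clusters in the representation. The authors leave open both the cause of the discontinuities and their precise connection with the clusters.

Several works come close to this question. Kolchinsky and Tracey (2017) proved that $\hat I$ is exact for perfectly clustered mixtures and nearly exact for nearly clustered ones; what we need is the converse. Hard clusterings are known to be optimal when compression is measured by cardinality or by $H(T)$ (Geiger and Amjad, 2016; Strouse and Schwab, 2017). For the latter measure, Kolchinsky et al. (2019b, Appendix B) describe a step-like curve supported by partitions of the labels. Goldfeld et al. (2019) and Kirsch et al. (2020) relate compression under Gaussian noise to geometric clustering. Wu and Fischer (2020) locate phase transitions of the exact IB through its second variation. Those transitions cannot account for the present plateaus, since the exact convex Lagrangian has none for $0<r<H(Y)$ in deterministic scenarios.

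Our main contributions are the following:

1. We prove a converse to the tightness theorem of Kolchinsky and Tracey, with linear error bounds, for every encoder (Theorem 1). Consequently, the nonlinear IB reaches a nontrivial point of the IB curve only if a hard clustering does (Corollary 1).
2. We prove that plateaus and hard clusterings are equivalent for Gaussian encoders, for every finite source, every dimension and every $u$ (Theorem 2).
3. In deterministic scenarios, we show that every partition of the labels produces a plateau, and we give conditions under which these plateaus cover all multipliers (Theorem 3 and Corollaries 2 and 3).

Section 2 fixes the setting. Section 3 studies the pairwise bound, and Section 4 the plateaus. Section 5 relates the results to the reported experiments, and Section 6 concludes. The proofs are in Appendices A–G.

## 2 The nonlinear IB in supervised learning

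### 2.1 Performance levels and plateaus

We use $I(T;Y)$ as the measure of prediction, which corresponds to the cross-entropy of the best decoder. We use $\hat I$ as the measure of compression, since this is the quantity that the method optimizes and reports.

**Definition 3 (Level and plateau).** *Fix a family of encoders. A level is a point $(r,i)$ in the closure of the set of pairs $(\hat I,I(T;Y))$ that the family attains. A level is optimal at $\beta$ if it maximizes $i-\beta u(r)$. It is a plateau if it is optimal on an interval of multipliers of positive length.*

Optimal levels exist, because $0\le i\le r\le H(X)$.

**Definition 4 (Hard clustering).** *An encoder is a hard clustering if $H(S|T)=I(X;T|S)=0$ for some function $S$ of $X$.*

That is, $T$ reveals the cluster of $X$ and nothing else. Its level is $(H(S),I(S;Y))$.

### 2.2 Gaussian encoders

A Gaussian encoder is $T=f(X)+W$, where $f$ is any map into $\mathbb R^d$ and $W\sim\mathcal N(0,I_d)$ is independent noise. Here $D(P_x\|P_{x'})=\|f(x)-f(x')\|^2/2$. Groups of inputs may drift apart during optimization, so we also need the limits of these encoders.

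**Definition 5 (Extended Gaussian encoder).** *An extended Gaussian encoder is $T=(G,f(X)+W)$, where the group $G$ is a function of $X$. Inputs in different groups are regarded as infinitely distant.*

The levels of the Gaussian family are exactly the pairs attained by extended Gaussian encoders (Lemma 3). Such an encoder is a hard clustering exactly when $f$ is constant on each group.

## 3 The pairwise bound and hard clusterings

Let $V$ be a non-constant function of $X$. We will take $V=X$ in general and $V=Y$ in deterministic scenarios. Write $P_v$ for the law of $T$ given $V=v$, and $\mathrm{BC}(P,Q)=\int\sqrt{dP\,dQ}$. Set
$$p_*=\min_v\Pr(V=v),\qquad \Lambda=\frac{\log(1/p_*-1)}{1-2p_*},$$
with $\Lambda=2$ when $p_*=1/2$. Then $2\le\Lambda\le 2+\log(1/p_*)$.

**Theorem 1 (The pairwise bound is nearly tight only near hard clusterings).** *For any encoder, let $g=\hat I-I(V;T)$. There is a function $S$ of $V$ with the following properties.*

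1. *$S$ can be guessed from $T$ with error probability at most $22g$. Moreover, if $V,V'$ are conditionally i.i.d. given $S$, then $\mathbb E[1-\mathrm{BC}(P_V,P_{V'})]\le 44g$.*
2. *$H(S|T)\le78\Lambda g$, $\ I(X;T|S)\le45\Lambda g$, and $|\hat I-H(S)|\le45\Lambda g$.*
3. *If $g\le p_*/80$, then $|\hat I-H(S)|\le7\Lambda g$.*

The proof is in Appendix A. Part 1 says that different clusters are separated and that each cluster has collapsed, with absolute constants. No optimality is assumed, so the theorem applies to any trained network.

**Remark 1.** *The order of $\Lambda$ in part 2 is necessary. For $K$ equiprobable labels, Appendix E gives a Gaussian encoder with $|\hat I-H(S)|\ge\frac14(\log K-2)g$ for every function $S$ of the label.*

**Corollary 1 (Contact with the IB curve).** *Let $0<F(r)<I(X;Y)$. If $(r,F(r))$ is a level of some family of encoders, then it equals $(H(S),I(S;Y))$ for a function $S$ of $X$. Hence there are only finitely many such points. If $p(x,y)>0$ for all $x,y$, there are none.*

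This corollary is proved in Appendix B. Since it covers all encoders, a richer architecture or a different noise distribution cannot remove the obstruction.

## 4 The plateaus of the convex IB Lagrangian

### 4.1 Plateaus in any scenario

We now answer the question of Rodríguez Gálvez et al. (2019).

**Theorem 2 (Plateaus are hard clusterings).** *Consider Gaussian encoders in any dimension and any finite source $(X,Y)$. Let $(r,i)$ be the optimal level at $\beta_0$ with the smallest $r$. The following are equivalent:*

1. *$(r,i)$ is a plateau.*
2. *Every extended Gaussian encoder that attains $(r,i)$ is a hard clustering.*

*Every plateau arises in this way, so there are finitely many. Furthermore, every plateau with $r>0$ ends in a jump: it is optimal up to a largest multiplier $\beta_1$, and there is $r'<r$ such that all optimal levels at $\beta>\beta_1$ have compression at most $r'$.*

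The proof is in Appendix C. It rests on a mismatch between two exponents. Bringing two clusters from infinity to a large distance $\ell$ saves about $e^{-\ell^2/2}$ in $\hat I$, but loses about $e^{-\ell^2/8}$ in $I(T;Y)$. A small increase of $\beta$ therefore cannot move the optimum.

**Remark 2.** *Theorem 2 also holds for any kernel $e^{-\kappa\|f(x)-f(x')\|^2}$ with $\kappa>1/8$, and when the penalty is averaged over i.i.d. mini-batches of a fixed size $m\ge3$. In the latter case, compression is measured by $u^{-1}(\mathbb E\,u(\hat I_{\rm batch}))$. See Appendix C.*

### 4.2 The staircase in deterministic scenarios

In the rest of the main text, $Y$ is a function of $X$. Let
$$\mathcal H=\{H(S): S\text{ is a function of }Y\},\qquad \Gamma=45\Lambda,$$
where $\Lambda$ is computed for $V=Y$. We call a family of encoders *rich* if $(h,h)$ is a level for every $h\in\mathcal H$. The Gaussian encoders are rich in every dimension, and so is any larger family.

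**Theorem 3 (Partitions of the labels determine the staircase).** *For any rich family:*

1. *Every level satisfies $i\le r-\operatorname{dist}(r,\mathcal H)/\Gamma$.*
2. *For each nonzero $h\in\mathcal H$, the point $(h,h)$ is the unique optimal level for all $\beta$ in a neighborhood of $1/u'(h)$.*
3. *If consecutive elements $h<h'$ of $\mathcal H$ satisfy $u'(h')\le(1+1/\Gamma)u'(h)$, then no multiplier has an optimal level with $h<r<h'$. If all consecutive elements satisfy this condition, then every optimal level, at every $\beta$, is $(h,h)$ for some $h\in\mathcal H$.*

The proof is in Appendix D. By Theorem 1, encoders whose levels approach $(h,h)$ approach hard clusterings of the labels. For the exponential Lagrangian, we can determine the order of the curvature at which the staircase stops being complete (Appendix E).

**Corollary 2 (Curvature threshold).** *Let there be $K$ equiprobable labels, and let $u(r)=e^{\eta r}$.*

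1. *If $\eta\le K/(46(2+\log K)^2)$, then for any rich family and every $\beta$, all optimal levels are of the form $(h,h)$ with $h\in\mathcal H$.*
2. *If $\log K>10$ and $\eta>32K/(\log K-2)^2$, then for Gaussian encoders there is a $\beta$ at which all optimal levels lie strictly below the IB curve.*

Thus the threshold is of order $K/\log^2K$. For any fixed $\eta$ and sufficiently many classes, every multiplier yields a hard clustering.

**Remark 3.** *The pairwise bound is the cause of the staircase. Take $f(X)=\tau e(Y)$ with $e$ injective. As $\tau$ grows, $I(X;T)=I(T;Y)$ moves continuously from $0$ to $H(Y)$. With the exact mutual information, Gaussian encoders therefore follow the mapping $\beta=1/u'(r)$ on all of $(0,H(Y))$.*

## 5 Relation to the experiments

Rodríguez Gálvez et al. (2019) model MNIST as a deterministic scenario with ten equiprobable classes. For the squared Lagrangian, their theory predicts the compression $\min\{1/(2\beta),\log 10\}$. We can compute what the nonlinear IB Lagrangian selects instead (Appendix F).

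**Corollary 3 (Exact solution for ten classes).** *Let there be ten equiprobable labels, let $u(r)=r^2$, and let $0<\beta\le1/2$. For any rich family, the optimal levels are exactly the points $(h,h)$ for which $h$ is an element of $\mathcal H$ nearest to $1/(2\beta)$.*

Hence quantized performance persists even with perfect optimization and an unrestricted network. Local optimization can widen the plateaus further (Appendix G).

**Proposition 1 (Hard clusterings as local maxima).** *Let $S$ be a function of $Y$. If $\beta u'(H(S))>1/2$, the hard clustering $S$ is a strict local maximum of $\mathcal L_\beta$ among extended Gaussian encoders, up to translations of the groups. If $\beta u'(H(S))<1/2$ and $S$ merges two labels, it is not a local maximum.*

For example, with the squared Lagrangian tuned to a target $r$, every partition with entropy above $r/2$ is a local maximum. These results agree with two practical observations of Rodríguez Gálvez et al. (2019):

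1. A network on too low a plateau can be released by reducing $\beta$. Proposition 1 identifies the release point as $1/(2u'(H(S)))$.
2. Functions $u$ with little curvature explore the curve poorly. Theorem 3 shows that they skip whole intervals between partition entropies.

## 6 Conclusion

The plateaus and the clusters of the nonlinear IB are the same phenomenon. The pairwise bound is nearly tight only near hard clusterings. As a result, the plateaus of Gaussian encoders are exactly the optimal levels attained only by hard clusterings, and each nontrivial plateau ends in a jump. In deterministic scenarios, every partition of the labels gives a plateau, and these plateaus cover all multipliers unless the penalty is sufficiently curved.

Our results concern the objective on a finite source with an unrestricted decoder. They do not determine which local maximum a given training algorithm reaches.

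## A Proof of Theorem 1

We first show that the posterior of $V$ is nearly a function of $V$. We then round it to a partition.

Let $\Sigma$ be the set of nonnegative unit vectors indexed by the values of $V$. Write $z_C$ for the vector $z$ with its coordinates outside $C$ set to zero. For $z,z'\in\Sigma$, let $s(z,z')$ be the sine of their angle. Since $s(z,z')=\|zz^\top-z'z'^\top\|_F/\sqrt2$, this is a Euclidean metric. Let $\pi_T$ be the posterior of $V$, and let $\xi=\sqrt{\pi_T}\in\Sigma$.

Define the probability vector
$$a_x(x')=p(x')e^{-D(P_x\|P_{x'})}/Z_x,$$
and let $b_x$ be its image on the values of $V$. These are the variational weights behind the pairwise bound (Hershey and Olsen, 2007).

**Lemma 1.** *We have $\mathbb E\,s(\sqrt{b_X},\xi)^2\le g$. Moreover, there are vectors $w_v\in\Sigma$ with $\mathbb E\,s(w_V,\xi)^2\le g$.*

*Proof.* Let $\bar P$ be the law of $T$. If $a_x(x')>0$, Bayes' rule gives
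$$\mathbb E_{P_x}\log\frac{p(x'|T)}{p(x')}=D(P_x\|\bar P)-D(P_x\|P_{x'}),$$
where both divergences are finite. Hence $\mathbb E_{P_x}D(a_x\|p(\cdot|T))=-\log Z_x-D(P_x\|\bar P)$. Averaging over $x$ and applying data processing,
$$g=I(X;T|V)+\mathbb E\,D(a_X\|p(\cdot|T))\ \ge\ I(X;T|V)+\mathbb E\,D(b_X\|\pi_T).\tag{1}$$
Jensen's inequality gives $e^{-D(b\|\pi)}\le\langle\sqrt b,\sqrt\pi\rangle^2$, so
$$s(\sqrt b,\sqrt\pi)^2\le1-e^{-D(b\|\pi)}\le D(b\|\pi).$$
This proves the first claim.

The right side of (1) equals $\mathbb E\,c_X$, where, for an input $x$ with $V=v$,
$$c_x=D(P_x\|P_v)+\mathbb E_{P_x}D(b_x\|\pi_T).$$
The Donsker–Varadhan inequality gives
$$c_x\ge-\log\mathbb E_{P_v}e^{-D(b_x\|\pi_T)}\ge\mathbb E_{P_v}s(\sqrt{b_x},\xi)^2.$$
Take $w_v=\sqrt{b_x}$ for an $x$ that minimizes $c_x$ among the inputs with $V=v$. ∎

**Lemma 2 (Rounding).** *Given any vectors $w_v\in\Sigma$, let $\Psi(z)=\sum_vz_v^2\,s(z,w_v)^2$. There are a partition $\{C_j\}$ of the coordinates and vectors $e_j\in\Sigma$ supported on $C_j$ such that, for all $z\in\Sigma$,*
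$$1-\sum_j\|z_{C_j}\|^4\le22\Psi(z),\qquad 1-\sum_j\langle z,e_j\rangle^2\le22\Psi(z).\tag{2}$$

*Proof.* Let $z,z'\in\Sigma$ make an angle $\theta$. The triangle and Cauchy–Schwarz inequalities give
$$\sin\theta\cos\theta\le\sum_vz_vz'_v\big(s(z,w_v)+s(z',w_v)\big)\le\sqrt{\Psi(z)}+\sqrt{\Psi(z')}.\tag{3}$$

Call $z$ *good* if $\Psi(z)\le1/22$. For every other $z$, (2) is trivial, so we may assume that good vectors exist. Since $2/\sqrt{22}<\sqrt3/4$, inequality (3) shows that two good vectors make an angle below $30^\circ$ or above $60^\circ$. Making an angle below $30^\circ$ is therefore an equivalence relation on the good vectors. Its classes are compact, and there are finitely many.

Put $v$ in $C_j$ if class $j$ is nearest to $w_v$ in angle, breaking ties arbitrarily. Let $z$ belong to class $j$, and let $v\notin C_j$. Some vector in another class is at least as close to $w_v$ as $z$ is. The angle between $z$ and $w_v$ thus exceeds $30^\circ$, and
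$$1-\|z_{C_j}\|^2\le4\Psi(z)<1.\tag{4}$$
It follows that $1-\|z_{C_j}\|^4\le8\Psi(z)$, which proves the first inequality.

Let $z^j$ minimize $\Psi$ on class $j$, and set $e_j=z^j_{C_j}/\|z^j_{C_j}\|$. By (4), $s(z^j,e_j)\le2\sqrt{\Psi(z)}$. By (3), $s(z,z^j)\le(4/\sqrt3)\sqrt{\Psi(z)}$. Since $(2+4/\sqrt3)^2<22$, the second inequality follows. ∎

**Part 1.** Apply Lemma 2 to the vectors of Lemma 1, and set $S=j$ when $V\in C_j$. Write $p_v=\Pr(V=v)$ and $m_j=\Pr(S=j)$. Since $\mathbb E\Psi(\xi)=\mathbb E\,s(w_V,\xi)^2\le g$,
$$Q:=\mathbb E[1-\pi_T(C_S)]=\mathbb E\Big[1-\sum_j\pi_T(C_j)^2\Big]\le22g.$$
This is the error probability of guessing $S$ by sampling from its posterior.

Let $\sigma_j\in\Sigma$ be the square root of the law of $V$ given $S=j$. Because $\mathbb E\,\xi_v\xi_{v'}=\sqrt{p_vp_{v'}}\,\mathrm{BC}(P_v,P_{v'})$,
$$B:=\mathbb E[1-\mathrm{BC}(P_V,P_{V'})]=1-\sum_j\mathbb E\langle\xi,\sigma_j\rangle^2.\tag{5}$$
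The matrix $M_j=\mathbb E\,\xi_{C_j}\xi_{C_j}^\top$ is positive semidefinite and has nonnegative entries. Let $\lambda_j=e_j^\top M_je_j>0$. Cauchy–Schwarz gives $(M_je_j)_v\le\sqrt{p_v\lambda_j}$, so $\sigma_j\ge M_je_j/\sqrt{\lambda_jm_j}$ coordinatewise. Therefore
$$\sigma_j^\top M_j\sigma_j\ge\frac{e_j^\top M_j^3e_j}{\lambda_jm_j}\ge\frac{\lambda_j^2}{m_j}\ge2\lambda_j-m_j,$$
where the middle step is Jensen's inequality over the spectrum of $M_j$. Summing and using (2), we obtain $B\le2(1-\sum_j\lambda_j)\le44g$.

**Part 2.** We use the logarithmic Sobolev inequality of Diaconis and Saloff-Coste (1996, Theorem A.1). It states that if all the masses of a probability vector $q$ are at least $p_*$, then every probability vector $\pi$ on the same set satisfies
$$D(\pi\|q)\le\Lambda\big(1-\langle\sqrt\pi,\sqrt q\rangle^2\big).\tag{6}$$
Applying it inside each block and using (5),
$$I(V;T|S)=\sum_j\mathbb E\big[\pi_T(C_j)\,D(\pi_T(\cdot|C_j)\|\sigma_j^2)\big]\le\Lambda B.\tag{7}$$

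For any set $C$, we have $\|z_C\|\le\|z'_C\|+s(z,z')$, as seen by decomposing $z$ along $z'$. Minkowski's inequality and Lemma 1 then give
$$A:=\mathbb E[1-b_X(C_S)]\le(\sqrt Q+\sqrt g)^2\le33g.\tag{8}$$
If $x$ lies in cluster $j$, then $Z_xb_x(C_j)\le m_j$ by the definition of $b_x$. Also $Z_x/m_j\le1/p_*$. Hence
$$\log\frac{Z_x}{m_j}\le\min\Big\{\log\frac1{p_*},\log\frac1{b_x(C_j)}\Big\}\le\frac{\log(1/p_*)}{1-p_*}\big(1-b_x(C_j)\big),$$
by convexity of $-\log$. The coefficient on the right is at most $\Lambda$, by (6) applied to a point mass. Averaging,
$$H(S)-\hat I\le\Lambda A.\tag{9}$$

Finally, the chain rule gives
$$\hat I-H(S)=g+I(V;T|S)-H(S|T).\tag{10}$$
Equations (7)–(10) yield $|\hat I-H(S)|\le45\Lambda g$ and $H(S|T)\le78\Lambda g$. By (1) and (7), $I(X;T|S)=I(X;T|V)+I(V;T|S)\le45\Lambda g$.

**Part 3.** Assume $g\le p_*/80$. We improve the bounds on $A$ and $B$ by iteration.

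For $v\in C_j$, let $\alpha_v=1-\|(w_v)_{C_j}\|^2$, and let $A'=\mathbb E\alpha_V$. The argument for (8) also gives $A'\le(\sqrt Q+\sqrt g)^2$. The sine $s(z,z')$ dominates the total variation distance between $z^2$ and $z'^2$. For $v,v'$ in different blocks, it follows that
$$s(w_v,w_{v'})\ge1-\alpha_v-\alpha_{v'}\ge1-A'/p_*>0.$$
If $V,V''$ are conditionally i.i.d. given $T$, they lie in different blocks with probability $Q$. As $s$ is Euclidean, $\mathbb E\,s(w_V,w_{V''})^2\le2\,\mathbb E\,s(w_V,\xi)^2\le2g$. Thus $Q\le2g/(1-A'/p_*)^2$, and
$$\max\{A,A'\}\le g\Big(1+\frac{\sqrt2}{1-A'/p_*}\Big)^2.$$
Starting from $A'\le33g$, this gives successively $12g$, $7.1g$ and $6.6g$. In particular, $A\le6.6g$ and every $\alpha_v\le1/12$.

Let $\bar\xi$ and $\bar w_V$ be the normalizations of $\xi_{C_S}$ and $(w_V)_{C_S}$. Coordinate projection does not increase the distance from a point to a line, so
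$$s(w_V,\xi)^2\ge(1-\alpha_V)\,s(\bar w_V,\bar\xi)^2.$$
Since $\|z-z'\|^2\le2s(z,z')^2$ on $\Sigma$, we get $\mathbb E\|\bar\xi-\bar w_V\|^2\le24g/11$.

The quantity $B$ is the mean conditional variance of the $L^2$ vector $\sqrt{dP_V}$ given $S$. For $v,v'$ in the same block, therefore,
$$1-\mathrm{BC}(P_v,P_{v'})=\tfrac12\big\|\sqrt{dP_v}-\sqrt{dP_{v'}}\big\|^2\le B/p_*<1.$$
The squared maximal correlation across a channel is at most its strong data processing constant (Ahlswede and Gács, 1976). That constant is at most $1-\min_{v,v'}\mathrm{BC}(P_v,P_{v'})^2$ (Ordentlich and Polyanskiy, 2020, Eq. (2)). Applying this inside each block, to each coordinate of $\bar\xi$, gives
$$(1-B/p_*)^2\,\mathbb E\operatorname{Var}(\bar\xi|S)\le\mathbb E\operatorname{Var}(\bar\xi|V)\le24g/11.$$

Let $\mu_j=\mathbb E[\bar\xi|S=j]$. Jensen's inequality gives $\sigma_j\ge\mu_j$ coordinatewise, so
$$\frac{\mathbb E\langle\xi,\sigma_j\rangle^2}{m_j}=\mathbb E[\langle\bar\xi,\sigma_j\rangle^2|S=j]\ge\|\mu_j\|^4\ge1-2\operatorname{Var}(\bar\xi|S=j).$$
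With (5), this yields $B\le\frac{48}{11}g/(1-B/p_*)^2$. Starting from $B\le44g$, we obtain successively $22g$, $8.4g$ and $5.5g$. Equations (7), (9) and (10) now give $-6.6\Lambda g\le\hat I-H(S)\le6\Lambda g$. ∎

## B Proof of Corollary 1

Since $F$ is concave and $F(r)<F(H(X))$, there is $\lambda>0$ such that
$$F(r')\le F(r)-\lambda(r-r')\qquad\text{for }0\le r'\le r.\tag{11}$$
Take encoders with $\hat I_n\to r$ and $I(T_n;Y)\to F(r)$. By (11) and $I(X;T_n)\le\hat I_n$, we have $I(X;T_n)\to r$.

Apply Theorem 1 with $V=X$, so that $g_n\to0$. Along a subsequence the clustering $S$ is fixed, and $H(S)=r$. Both terms on the right of
$$I(T_n;Y)-I(S;Y)=I(T_n;Y|S)-I(S;Y|T_n)\tag{12}$$
tend to zero, being at most $I(X;T_n|S)$ and $H(S|T_n)$ respectively. Hence $I(S;Y)=F(r)$.

Now suppose that $p(x,y)>0$ everywhere. Let $T_\epsilon$ equal $S$ with probability $1-\epsilon$, and an independent copy of $S$ otherwise. As $S$ is not constant, for some $c>0$,
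$$I(X;T_\epsilon)=r-H(T_\epsilon|S)\le r-c\,\epsilon\log(1/\epsilon).$$
The joint law of $(S,Y)$ is positive, so $I(T_\epsilon;Y)=F(r)-O(\epsilon)$. For small $\epsilon$, this contradicts (11). ∎

## C Proof of Theorem 2

We say that extended Gaussian encoders $(G_n,f_n)$ *converge* to $(G,f)$ if two conditions hold. First, inputs in the same group of $G$ eventually share a group of $G_n$, and $f_n(x)-f_n(x')\to f(x)-f(x')$. Second, the distances between inputs in different groups of $G$ tend to infinity.

**Lemma 3.** *Every sequence of extended Gaussian encoders has a convergent subsequence, and every extended encoder is a limit of ordinary ones. Both $\hat I$ and $I(T;Y)$ are continuous under this convergence.*

*Proof.* Pass to a subsequence on which each pairwise difference converges or tends to infinity in norm. Having a finite limit is an equivalence relation, which defines $G$. For the second claim, translate the groups far apart.

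Continuity of $\hat I$ is immediate. Nearest-mean decoding recovers $G$ from $T_n$ with vanishing error. By Fano's inequality,
$$I(T_n;Y)=I(G;Y)+I(T_n;Y|G)+o(1).$$
Within each group, the joint laws converge in total variation after a translation. Since $Y$ is finite, the conditional mutual informations converge. ∎

**Lemma 4.** *Let extended Gaussian encoders converge to a hard clustering $S$. Let $\nu_n=\mathbb E\operatorname{Var}(f_n(X)|S)$. Let $\ell_n$ be the least distance between inputs in different clusters, or $\infty$ if there is only one cluster, and let $\epsilon_n=e^{-\ell_n^2/2}$. Then:*

1. *$\hat I_n=H(S)+(1+o(1))\nu_n+O(\epsilon_n)$.*
2. *$I(T_n;Y)\le I(S;Y)+\nu_n/2-I(S;Y|T_n)$ for large $n$.*
3. *If different clusters have different label laws, $\epsilon_n>0$, and $\nu_n=O(\epsilon_n)$, then $I(S;Y|T_n)/\epsilon_n\to\infty$.*

*Proof.* For $x$ in cluster $j$,
$$Z_x=\Pr(S=j)\Big(1-\frac{1+o(1)}2\,\mathbb E\big[\|f_n(x)-f_n(X)\|^2\,\big|\,S=j\big]\Big)+O(\epsilon_n).$$
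Taking logarithms and averaging proves part 1. Part 2 follows from (12) and the Gaussian channel bound $I(X;T_n|S)\le\nu_n/2$.

For part 3, take two inputs from different clusters at distance $\ell_n$. Consider the ball of radius $1/\ell_n$ around their midpoint, in the output space of their group. Cluster diameters are $O(\sqrt{\epsilon_n})=o(1/\ell_n)$. Hence, uniformly for $t$ in this ball:

- every input in these two clusters has likelihood $\Theta(e^{-\ell_n^2/8})$;
- within each of the two clusters, likelihood ratios tend to one;
- every other input is at distance at least $\ell_n/2-1/\ell_n$ from $t$, and has likelihood $O(e^{-\ell_n^2/8})$.

Both clusters therefore have posterior probability bounded away from zero. Their posterior label laws converge to their original label laws, which are distinct. By Pinsker's inequality, $I(S;Y|T_n=t)$ is bounded away from zero on the ball. Integrating over the ball gives $I(S;Y|T_n)\ge c\,\ell_n^{-d}e^{-\ell_n^2/8}$ for some $c>0$, which proves the claim. ∎

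We turn to the theorem, and write $U=u(\hat I)$. Adding the optimality inequalities at $\beta<\beta'$ shows that every optimal compression at $\beta'$ is at most every optimal compression at $\beta$. In particular, a plateau is the unique optimal level in the interior of its interval, so every plateau is covered by the statement.

**From 1 to 2.** Suppose that $(G,f)$ attains a plateau and is not a hard clustering. Along the dilations $(G,\tau f)$, both $U$ and $I(T;Y)$ are differentiable in $\tau$; for the latter, differentiate the entropy integrals of the finite Gaussian mixtures. Some pair of inputs is at a finite positive distance, so $dU/d\tau>0$ at $\tau=1$. Optimality requires
$$\frac{dI(T;Y)}{d\tau}=\beta\frac{dU}{d\tau}\qquad\text{at }\tau=1.$$
This cannot hold for two values of $\beta$.

**From 2 to 1.** We show that $(r,i)$ is optimal for all $\beta$ slightly above $\beta_0$. Otherwise, there are $\beta_n\downarrow\beta_0$ and optimal encoders at $\beta_n$, with penalties $U_n$ and predictions $i_n$, that strictly outperform $(r,i)$. Since $(r,i)$ is optimal at $\beta_0$,
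$$U_n<u(r),\qquad i-i_n<\beta_n\big(u(r)-U_n\big).\tag{13}$$
In particular, $r>0$.

By Lemma 3, a subsequence converges. Its limit is optimal at $\beta_0$ and has compression at most $r$. It therefore attains $(r,i)$ and is a hard clustering $S$. Different clusters have different label laws, since otherwise merging two of them would lower $U$ without changing $I(S;Y)$.

Convexity of $u$, the inequality $u'(r)>0$, and Lemma 4(1) give, for some $c>0$,
$$U_n\ge u(r)+c\,\nu_n-O(\epsilon_n).\tag{14}$$
Together with (13), this shows that $\epsilon_n>0$, that $\nu_n=O(\epsilon_n)$, and that $i-i_n\le O(\epsilon_n)$. But parts 2 and 3 of Lemma 4 give $(i-i_n)/\epsilon_n\to\infty$, a contradiction.

**The jump.** Let $(r,i)$ be a plateau with $r>0$. Comparison with the level $(0,0)$ bounds the multipliers at which it is optimal, so there is a largest one, $\beta_1$. Let $r'$ be the smallest optimal compression at $\beta_1$. If $r'=r$, the preceding step would extend the plateau beyond $\beta_1$. Hence $r'<r$, and monotonicity completes the proof. ∎

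**Proof of Remark 2.** Take $U=\mathbb E\,u(\hat I_{\rm batch})$, which is a finite sum, and $\epsilon_n=e^{-\kappa\ell_n^2}$. This penalty is continuous. Its dilation derivative is positive away from hard clusterings, and it decreases strictly when two hard clusters merge.

Lemma 4(1) holds for each batch, with $2\kappa$ times the within-cluster variance of the batch in place of $\nu_n$. With positive probability, any two inputs of a cluster share a batch with an input of another cluster, and $u'>0$ at the entropy of such a batch. This gives (14). Lemma 4(3) holds because $\kappa>1/8$. The proof above uses nothing else about $U$. The full-sample case is the same, with a single batch. ∎

## D Proof of Theorem 3

Part 1 is Theorem 1(2) with $V=Y$, extended to levels by continuity. Define the strictly concave function $\phi_\beta(r)=r-\beta u(r)$. Every level satisfies
$$i-\beta u(r)\le\phi_\beta(r)-\operatorname{dist}(r,\mathcal H)/\Gamma,\tag{15}$$
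and $(h,h)$ attains $\phi_\beta(h)$ for each $h\in\mathcal H$.

For part 2, let $\rho$ be half the distance from $h$ to the rest of $\mathcal H$, and let $\beta_0=1/u'(h)$. If $0<|r-h|\le\rho$, concavity bounds the right side of (15) by
$$\phi_\beta(h)+\big(|1-\beta u'(h)|-1/\Gamma\big)|r-h|.$$
This is less than $\phi_\beta(h)$ for $\beta$ near $\beta_0$. On the compact set $\{r\in[0,H(X)]:|r-h|\ge\rho\}$, we have $\phi_{\beta_0}(r)<\phi_{\beta_0}(h)$, and this inequality persists for nearby $\beta$.

For part 3, suppose that an optimal level has $h<r<h'$. By (15),
$$\phi_\beta(r)-\operatorname{dist}(r,\mathcal H)/\Gamma\ge\max\{\phi_\beta(h),\phi_\beta(h')\}.$$
Concavity then gives $\beta u'(h)<1<\beta u'(h')$. If $h$ is nearest to $r$, the tangent at $h$ further gives $\beta u'(h)<1-1/\Gamma$. If $h'$ is nearest, the tangent at $h'$ gives $\beta u'(h')>1+1/\Gamma$. Both cases contradict $u'(h')\le(1+1/\Gamma)u'(h)$.

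Finally, a level with $r>H(Y)$ is worse than $(H(Y),H(Y))$, and an optimal level with $r\in\mathcal H$ must have $i=r$. ∎

## E Proof of Corollary 2 and Remark 1

Write $L=\log K$. Splitting one label off a block of $m$ labels raises the entropy by
$$\frac{m\log m-(m-1)\log(m-1)}K\le\frac{1+L}K.$$
Such steps lead from $0$ to $L$, so consecutive elements of $\mathcal H$ differ by at most $(1+L)/K$. Under the assumption of part 1,
$$\eta(h'-h)\le\frac1{46(2+L)}\le\frac1{\Gamma+1}\le\log(1+1/\Gamma),$$
and Theorem 3(3) applies.

For the other statements, we may assume $L>2$. Map one class to a point of norm $\sqrt L$, and all the others to the origin. Then $Z_x\ge e^{-L/2}$ on that class and $Z_x\ge1-1/K$ elsewhere. Hence $\hat I\le(L+2)/(2K)$. With $N=\mathcal N(0,I_d)$,
$$I(T;Y)=\frac L{2K}-D(\bar P\|N)\ge\frac L{2K}-\chi^2(\bar P\|N)=\frac L{2K}-\frac{K-1}{K^2}\ge\rho:=\frac{L-2}{2K}.$$
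Thus $g\le2/K$. Every nonzero element of $\mathcal H$ is at least $L/K$, so $\operatorname{dist}(\hat I,\mathcal H)\ge\rho$. This proves Remark 1.

For part 2, let $r=\hat I$ and $\beta=1/u'(r)$. We use $e^y-1-y\ge y^2/(2+|y|)$ with $y=\eta(h-r)$. For every $h\in\mathcal H$,
$$\phi_\beta(r)-\phi_\beta(h)=\frac{e^y-1-y}{\eta}\ge\min\Big\{\frac{\eta\rho^2}4,\frac\rho2\Big\}>\frac2K\ge g.$$
This encoder therefore outperforms every $(h,h)$. By Theorem 3(1), it outperforms every level on the IB curve. ∎

## F Proof of Corollary 3

Let $r_\beta=1/(2\beta)\ge1$. If $r_\beta\ge\log10$, the claim follows from $i\le\min\{r,\log10\}$. Assume that $r_\beta<\log10$, and let $\delta=\operatorname{dist}(r_\beta,\mathcal H)$.

A partition with block sizes $n_j$ has entropy $\log10-\frac1{10}\sum_jn_j\log n_j$. The following values belong to $\mathcal H$; singleton blocks are omitted.

| Blocks | Entropy | Blocks | Entropy | Blocks | Entropy |
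|---|---|---|---|---|---|
| 6,2,2 | 0.950 | 4,3 | 1.418 | 2,2,2 | 1.887 |
| 5,3,2 | 1.030 | 5 | 1.498 | 3 | 1.973 |
| 6,2 | 1.089 | 3,2,2,2 | 1.557 | 2,2 | 2.025 |
| 5,3 | 1.168 | 3,3 | 1.643 | 2 | 2.164 |
| 4,4 | 1.194 | 3,2,2 | 1.696 | none | 2.303 |
| 4,3,2 | 1.280 | 4 | 1.748 | | |
| 5,2 | 1.359 | 3,2 | 1.834 | | |

All the gaps are below $0.1$ except the last two, which lie above $2$ and equal $(\log2)/5<\sqrt2/10$. Hence $\delta<\sqrt{r_\beta}/20$.

Let $(r,i)$ be optimal, and put $g=r-i$ and $t=|r-r_\beta|$. Comparison with the nearest partition gives
$$0\le g\le\beta(\delta^2-t^2)<1/800.$$
So $t\le\delta$, and Theorem 1(3) applies to encoders approaching $(r,i)$. Here $7\Lambda=7\log9/0.8<20$. Therefore
$$\frac{\delta-t}{20}\le\frac{\operatorname{dist}(r,\mathcal H)}{20}\le g\le2\beta\delta(\delta-t).$$
Since $2\beta\delta<1/20$, we conclude that $t=\delta$, $g=0$ and $r\in\mathcal H$. All nearest partitions give the same value of the objective. ∎

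## G Proof of Proposition 1

Locality refers to the convergence of Appendix C. Let $\lambda=\beta u'(H(S))$. For encoders converging to $S$, convexity of $u$ and Lemma 4 give
$$\mathcal L_\beta(T_n)-\mathcal L_\beta(S)\le-\big(\lambda-\tfrac12-o(1)\big)\nu_n+O(\epsilon_n)-I(S;Y|T_n).$$

Suppose that $\lambda>1/2$, and that the left side is nonnegative along a sequence of encoders different from $S$. Then $\nu_n=O(\epsilon_n)$. Also $\epsilon_n>0$, since otherwise $\nu_n=0$ and the encoder would be $S$. The clusters contain disjoint sets of labels, so Lemma 4(3) makes the right side negative for large $n$, a contradiction.

Suppose instead that $\lambda<1/2$ and that some cluster contains two labels. Move one of these labels by a small vector, keeping the groups fixed, and let $\nu$ be the resulting within-cluster variance. Lemma 4(1) gives $\hat I=H(S)+\nu+o(\nu)$. The low-SNR expansion $I(Z;\tau Z+W)=\tau^2\operatorname{Var}(Z)/2+o(\tau^2)$ (Guo et al., 2005) gives $I(T;Y)=H(S)+\nu/2+o(\nu)$. The objective therefore increases by $(1/2-\lambda)\nu+o(\nu)$, which is positive for small $\nu$. ∎
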